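# Critical dimensions and optimal complexity for pixelwise convergence of projection methods, with applications to image restoration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a number of iterations independent of the image size makes the residual of a projection method small at every pixel. We consider monotone Lipschitz variational inequalities on finite subsets of $\mathbb Z^d$, with finite-range interactions and bounded pixelwise constraints. For the extragradient method the answer is yes if $d=1$ and no if $d\ge2$. The failure extends to the Tseng, subgradient extragradient, and projection and contraction methods, including self-adaptive versions of the last with constant inertia. For sums of local smooth convex functions, the projected gradient method has critical dimension four. Its size-independent rate is $O(n^{d/4-1})$ for $d\le3$, with the best possible exponent. A logarithmic rate holds for $d=4$, and no rate holds for $d\ge5$. Finally, in every dimension, we determine the optimal deterministic complexity when the number of channels per pixel is unrestricted. It is $\Theta(\varepsilon^{-1}\log\varepsilon^{-1})$ in the monotone case and $\Theta(\varepsilon^{-1/2}\log\varepsilon^{-1})$ in the convex case.

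**Keywords:** Variational inequality problem; Projection and contraction method; Maximum norm; Oracle complexity; Image restoration

**Mathematics Subject Classification:** 47J25, 65K15, 90C25, 90C60.

## 1 Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $A:H\to H$. The *variational inequality problem* (VIP) is to find $z\in C$ with
$$\langle Az,y-z\rangle\ge0\quad\text{for all }y\in C.\tag{1.1}$$
For monotone $L$-Lipschitz $A$, the basic algorithm is the *extragradient method* (EGM) [12]:
$$y_t=P_C(x_t-\lambda Ax_t),\qquad x_{t+1}=P_C(x_t-\lambda Ay_t),\qquad 0<\lambda<1/L.\tag{1.2}$$
The *subgradient extragradient method* (SEGM) [6], *Tseng's method* (TEGM) [21] and the *projection and contraction method* (PCM) [10] avoid the second projection onto $C$. When $A$ is the gradient of a convex function, the *projected gradient method* (PGM) $x_{t+1}=P_C(x_t-L^{-1}Ax_t)$ suffices.

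Jolaoso, Sunthrayuth, Cholamjiak and Cho [11] combined the PCM with inertia and viscosity:
$$\begin{cases}u_t=x_t+\theta_t(x_t-x_{t-1}),\qquad y_t=P_C(u_t-\lambda_tAu_t),\\ d_t=u_t-y_t-\lambda_t(Au_t-Ay_t),\\ x_{t+1}=\alpha_t\rho x_t+(1-\alpha_t)(u_t-\tau_td_t).\end{cases}\tag{1.3}$$
Here their contraction is written as $x\mapsto\rho x$, the form used in their experiments. They choose
$$\tau_t=\gamma(1-\mu)\frac{\|u_t-y_t\|^2}{\|d_t\|^2},\qquad \lambda_{t+1}=\min\Big\{\lambda_t,\frac{\mu\|u_t-y_t\|}{\|Au_t-Ay_t\|}\Big\},\tag{1.4}$$
and prove weak and strong convergence theorems.

Their experiments point beyond Hilbert space. They restore images with values in $[0,255]$, and they start a test in $\ell_2$ from $(5,5,5,\dots)$. Such data are bounded at each coordinate, while their Hilbert norm grows without bound with the number of coordinates.

This matters for complexity. For an image with $N$ pixels, the best Hilbert space bounds give a Euclidean residual $\varepsilon$ after $O(N^{1/2}\varepsilon^{-1})$ evaluations in the monotone case [4, 8, 22], and after $O(N^{1/4}\varepsilon^{-1/2})$ in the convex case [13]. They control the mean square residual independently of $N$, but they allow isolated pixels to remain far from optimality. We therefore ask:

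*Which methods make the residual small at every pixel in a number of iterations independent of $N$, and what is the least such number?*

We study this question for finite-range problems on $\mathbb Z^d$, defined by Conditions 1–3 below. In the table, rates are worst cases over all image sizes. The negative results hold once the fixed interaction range is large enough.

| Problem and method | Size-independent guarantee | No such guarantee |
|---|---|---|
| Monotone, EGM | $O((\log n)^{-1/2})$ for $d=1$ | $d\ge2$ |
| Convex, PGM | $O(n^{d/4-1})$ for $d\le3$; $O((\log n)^{-1/4})$ for $d=4$ | $d\ge5$ |
| Monotone, best method | $\Theta(\varepsilon^{-1}\log\varepsilon^{-1})$ evaluations, every $d$ | |
| Convex, best method | $\Theta(\varepsilon^{-1/2}\log\varepsilon^{-1})$ evaluations, every $d$ | |

The counterexamples in the first two rows have scalar pixels. The first also applies to the SEGM, the TEGM, the PCM, and (1.3)–(1.4) with constant inertia and $\alpha_t=a/(t+1)$. The lower bounds in the last two rows concern deterministic methods and use many channels per pixel. They show that the logarithmic factor, which is absent in Hilbert space, is necessary here.

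The closest work we know concerns locality in problems on graphs. Rebeschini and Tatikonda [18], Shin, Anitescu and Zavala [19], and Neuman and Tuschmann [17] obtain size-independent estimates from strong convexity, second-order regularity or contractivity. We assume none of these. Gallay and Slijepčević [9] found a threshold at dimension two for convergence on average in dissipative equations with infinite energy. Dimension four also appears in the regularity theory of parabolic systems [14]. Borrowed techniques are credited where they are used.

Section 2 fixes notation. Section 3 contains the theorems and proofs, and Section 4 applies them to deblurring.

## 2 Preliminaries

Let $V\subset\mathbb Z^d$ be a finite set of *pixels*, and let $H=(\mathbb R^m)^V$, where $m$ is the number of *channels*. The symbol $|\cdot|$ denotes the Euclidean norm on $\mathbb R^m$ and the maximum norm on $\mathbb Z^d$. For nonnegative weights $\omega$, put
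$$\langle x,y\rangle_\omega=\sum_i\omega(i)\langle x(i),y(i)\rangle,\qquad \|x\|_\omega^2=\langle x,x\rangle_\omega,\qquad\|x\|_\infty=\max_i|x(i)|.$$

Fix an integer $R\ge1$, and set $Q_i=\{j\in V:|j-i|\le R\}$ and $\nu=(2R+1)^d$. A mapping $A$ has *range* $R$ if $(Ax)(i)$ depends only on $x|_{Q_i}$. If it is also $L$-Lipschitz, then $\|Ax-Ay\|_\infty\le L\sqrt\nu\|x-y\|_\infty$.

For $C=\prod_iC_i$ and $x\in C$, the *pixelwise residual* is
$$\operatorname{res}(x)=\max_i\operatorname{dist}\big(0,(Ax)(i)+N_{C_i}(x(i))\big),$$
where $N_{C_i}$ is the normal cone. It vanishes exactly at solutions of (1.1).

If $y=P_C(u-\lambda Au)$, then $\lambda^{-1}(u-y)-Au\in N_C(y)$. This and the nonexpansiveness of each $P_{C_i}$ give
$$\operatorname{res}(y)\le(\lambda^{-1}+L\sqrt\nu)\|u-y\|_\infty,\qquad \|u-y\|_\infty\le\lambda\operatorname{res}(u)\ \text{ if }u\in C.\tag{2.1}$$

The letters $K,c$ denote positive constants that may change from line to line, and $X\lesssim Y$ means $X\le KY$. They never depend on $V$, $m$ or the iteration number. Auxiliary symbols are local to each subsection.

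**Lemma 2.1.** *Let $A$ be monotone, $L$-Lipschitz and of range $R$. Let $w:V\to(0,\infty)$, $h=x-y$, and $k(i)=L\sum_{j\in Q_i}|w(i)-w(j)||h(j)|$. Then*
$$\langle Ax-Ay,h\rangle_{w^2}\ge-\sum_ik(i)w(i)|h(i)|,\qquad\|Ax-Ay\|_{w^2}\le L\|h\|_{w^2}+\|k\|.$$

*Proof.* We have $Ax-Ay=Mh$ for a monotone matrix $M$ with $\|M\|\le L$ and with blocks $M_{ij}=0$ for $|i-j|>R$. For smooth $A$, average the Jacobian over the segment. In general, mollify $A$ and take a convergent subsequence of these matrices. Now $wMh=M(wh)+e$, where $e(i)=\sum_j(w(i)-w(j))M_{ij}h(j)$. Since $|e(i)|\le k(i)$, both claims follow. □

## 3 Main results

We use the following conditions.

**Condition 1:** $C=\prod_{i\in V}C_i$, where each $C_i\subset\mathbb R^m$ is nonempty, compact and convex, with diameter at most $D$.

**Condition 2:** $A:H\to H$ is monotone, $L$-Lipschitz and of range $R$.

**Condition 3:** $A=\nabla\sum_{j\in V}f_j$. Each $f_j$ is convex, has an $(L/\nu)$-Lipschitz gradient, and depends only on a set of pixels that contains $j$ and has diameter at most $R$.

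**Remark 3.1.** Condition 3 implies Condition 2. Conditions 1 and 2 imply all four standing conditions of [11], because $H$ is finite-dimensional and $C$ is compact.

### 3.1 The extragradient method in dimension one

**Theorem 3.2.** *Suppose that Conditions 1 and 2 hold and $d=1$. The EGM (1.2), started at $x_0\in C$, satisfies*
$$\operatorname{res}(x_n)\le KLD/\sqrt{\log n}\qquad(n\ge2),$$
*where $K$ depends only on $R$ and $\lambda L$.*

*Proof.* Rescale so that $\lambda=D=1$ and $L<1$. By translation, it suffices to estimate the residual at pixel $0$. Put
$$p_t=x_t-y_t,\qquad q_t=x_t-x_{t+1},\qquad \zeta_{t+1}=q_t+Ax_{t+1}-Ay_t.$$
Then $\zeta_t-Ax_t\in N_C(x_t)$, $p_t-Ax_t\in N_C(y_t)$ and $\|\zeta_t\|_\infty\lesssim1$.

We localize the proof that the Euclidean residual decreases [3, 20]. At each pixel, add the normal cone inequalities along the cycle $x_t,y_t,x_{t+1}$:
$$\langle\zeta_t-Ax_t,p_t\rangle+\langle p_t-Ax_t,q_t-p_t\rangle-\langle\zeta_{t+1}-Ax_{t+1},q_t\rangle\ge0.$$
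Expanding gives, at each pixel,
$$|\zeta_{t+1}|^2\le|\zeta_t|^2-|\zeta_t-p_t|^2-|p_t-q_t|^2+|\zeta_{t+1}-q_t|^2-2\langle Ax_t-Ax_{t+1},q_t\rangle.\tag{3.1}$$

Take $b,\kappa>0$ with $\kappa(b+R)\le1$, and define
$$w_s(i)=\big(1+e^{\kappa(|i|-bs)}\big)^{-1},\qquad\omega_s=w_s^2,\qquad\pi_s=\omega_s(1-w_s).$$
Differentiating the logistic function shows that
$$|w_s(i)-w_s(j)|\lesssim\kappa w_s(i)(1-w_s(i))\quad(j\in Q_i),\qquad\omega_{s+1}-\omega_s\ge cb\kappa\pi_s,$$
with constants independent of $b$ and $\kappa$.

Let $s=n-t-1$. Since $x_{t+1}-y_t=p_t-q_t$, Lemma 2.1 yields
$$\|\zeta_{t+1}-q_t\|_{\omega_s}\le(L+K\kappa)\|p_t-q_t\|_{\omega_s},$$
$$-\langle Ax_t-Ax_{t+1},q_t\rangle_{\omega_s}\lesssim\kappa\|q_t\|_{\pi_s}^2\lesssim\kappa\|\zeta_t\|_{\pi_s}^2+\kappa\|\zeta_t-q_t\|_{\omega_s}^2.$$
Sum (3.1) with weight $\omega_s$. Choose $b$ so large that $\omega_{s+1}-\omega_s$ absorbs the term with $\pi_s$, and then choose $\kappa$ small. For $E_t=\|\zeta_t\|^2_{\omega_{n-t}}$ and $1\le t<n$, we obtain
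$$E_{t+1}+c\big(\|\zeta_t-q_t\|_{\omega_s}^2+\|\zeta_{t+1}-q_t\|_{\omega_s}^2\big)\le E_t.\tag{3.2}$$

Next we use the boundedness of $C$. For $t+k\le n$,
$$k\zeta_{t+k}=x_t-x_{t+k}+\sum_{r=t}^{t+k-1}(\zeta_{t+k}-q_r).$$
Each summand is a sum of at most $2k$ of the differences in (3.2). Also $\sum_i\omega_s(i)\lesssim s+1$, because $d=1$. Taking norms with weight $\omega_{n-t-k}$ gives
$$E_{t+k}\lesssim(n-t)/k^2+k(E_t-E_{t+k}).$$

Let $S=2^j\le(n-1)/2$, $e_j=E_{n-2^j}$ and $1\le k\le S$. Among $\lfloor S/k\rfloor$ consecutive intervals of length $k$ in $[n-2S,n-S]$, choose the one on which $E$ drops least. For a fixed constant $K_0$, we get
$$e_j\le K_0\Big(\frac S{k^2}+\frac{k^2}S(e_{j+1}-e_j)\Big),\qquad e_j\le K_0S.$$
If $e_j\ge8K_0/S$, then $k=\lceil\sqrt{2K_0S/e_j}\rceil$ is admissible and gives $e_{j+1}\ge e_j+ce_j^2$.

Since $e_j\ge E_n$, either $E_n\le8K_0/\sqrt n$, or this recursion holds for all $j$ with $\sqrt n\le2^j\le(n-1)/2$. In the second case, $1/e_j$ decreases by at least $c/3$ per step while $ce_j\le2$. After that, $ce_j$ is at least squared at each step. As $e_j\le K_0n$, it follows that $\log n\lesssim1/E_n+\log\log n$ for large $n$.

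In both cases $E_n\lesssim1/\log n$. Finally, $|\zeta_n(0)|^2\le4E_n$. □

### 3.2 Failure in dimension two

Fix $L,\lambda,\tau>0$, $\theta,\rho\in[0,1)$ and $a\in[0,1]$. Consider (1.3) with
$$x_0=x_1=0,\qquad\theta_t=\theta,\qquad\lambda_t=\lambda,\qquad\tau_t=\tau,\qquad\alpha_t=a/(t+1).\tag{3.3}$$
Constants in this subsection depend only on these parameters. Write $\Delta x_t=x_t-x_{t-1}$.

The construction resembles pulse compression in signal processing. We cut a slowly rising signal into two halves, delay the first half, and add the halves. Repeating this produces a fast rise at a prescribed late time, while all amplitudes stay bounded.

For now, delete the projection from (1.3), so that $d_t=\lambda Ay_t$. We will arrange that it is inactive. Put
$$\vartheta=\frac{1+\theta}2,\qquad\chi=\frac{\theta(1-\vartheta)}\vartheta<1-\vartheta,\qquad p_t=\frac{x_t-\vartheta x_{t-1}}{1-\vartheta},$$
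so that $u_t=(1-\chi)x_t+\chi p_t$. Choose $0<\beta\le\min\{1/3,\lambda L/2\}$ so small that
$$q_1=\tau\beta(1-2\beta),\qquad q_2=\tau\beta^2,\qquad q_0=1-q_1-q_2$$
satisfy $q_0(1-\chi)>\vartheta$. We take $A=(\beta/\lambda)(I-\mathcal N)$ with $\mathcal N$ nonexpansive. Such a mapping is monotone and $L$-Lipschitz.

A *wire* of length $\ell$ with input $\phi$ consists of scalar pixels $1,\dots,\ell$ with
$$(\mathcal Nx)(1)=\phi(x),\qquad(\mathcal Nx)(k)=x(k-1)\quad(k\ge2),$$
where $\phi$ depends on other pixels. Define its *boundary values* by
$$u_t(0)=\phi(u_t),\qquad u_t(-1)=\phi(u_t)+\beta^{-1}\big(\phi(y_t)-\phi(u_t)\big).$$
For $1\le k\le\ell$, direct substitution gives $y_t(k)=(1-\beta)u_t(k)+\beta u_t(k-1)$ and
$$x_{t+1}(k)=\alpha_t\rho x_t(k)+(1-\alpha_t)\big[q_0u_t(k)+q_1u_t(k-1)+q_2u_t(k-2)\big].\tag{3.4}$$
We call a number *$\delta$-close to $s$* if it lies in $[(1-\delta)s,(1+\delta)s]$.

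**Lemma 3.3.** *There is $\kappa>0$ with the following property. Suppose that the initial values and all boundary values of a wire are bounded in absolute value by $h$.*

(i) *The values of $x_t,p_t,u_t,y_t$ on the wire are $O(h)$ at all times.*

(ii) *Let $\ell\le n$ be large, $1\le s\ell\le4$ and $\delta\le1$. Suppose that $\Delta u_t(0)$ and $\Delta u_t(-1)$ are $\delta$-close to $s$ for all $t$ in an interval $I\subset[n/2,2n]$. Let $t$ satisfy*
$$[t-\kappa\ell-2\ell^{2/3},\,t-\kappa\ell+2\ell^{2/3}]\subset I.$$
*Then $\Delta x_t$ and $\Delta u_t$ at the last two pixels are $\delta'$-close to $s$, where $\delta'=\delta+K_h(1/\ell+\ell/n)$. Moreover, $|y_t(\ell)-u_t(\ell)|\le K_hs$.*

*Proof.* Let $z_t=(x_t(k),p_t(k))_{k=-1}^\ell$, with both components equal to $u_t(k)$ for $k\le0$. In the rows $k\ge1$, (3.4) reads
$$z_{t+1}=(\mathcal P+\alpha_t\mathcal P')z_t.$$
The matrix $\mathcal P$ is stochastic because $q_0(1-\chi)>\vartheta$. The matrix $\mathcal P'$ has nonpositive row sums and vanishes wherever $\mathcal P$ does. The entries of both belong to a fixed finite set. Hence $\mathcal P+\alpha_t\mathcal P'$ is substochastic after a bounded number of steps, which proves (i).

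Consider the Markov chain with matrix $\mathcal P$, whose state consists of a pixel $k$ and a component $x$ or $p$. At each step it changes pixel with probability at least $q_1+q_2$. When it does, the jump length (one or two) and the new component are independent of the past. Thus the holding times are independent with exponential tails, and all but the first are identically distributed.

Let $\kappa$ be the mean holding time divided by the mean jump length. Let $\Theta$ be the time needed to reach $k\le0$ from a pixel $k\ge\ell-2\sqrt\ell$. Bernstein's inequality, applied to the jump lengths and to the holding times, gives
$$\Pr\big(|\Theta-\kappa\ell|>\ell^{2/3}\big)\lesssim e^{-c\ell^{1/3}}\lesssim\ell^{-2}.$$

By (i), at times of order $n$,
$$\Delta z_{t+1}=(\mathcal P+\alpha_t\mathcal P')\Delta z_t+O(n^{-2}).$$
Iterate this backwards, stopping at the boundary or after $\lfloor\kappa\ell+\ell^{2/3}\rfloor$ steps. The weight of a path is its probability times $1+O(\ell/n)$. Paths with $|\Theta-\kappa\ell|\le\ell^{2/3}$ end at an increment that is $\delta$-close to $s$. The other paths contribute $O(\ell^{-2})$, and the inhomogeneous terms contribute $O(\ell/n^2)$. This proves the assertion about increments for every $k\ge\ell-2\sqrt\ell$, at both times $t$ and $t+1$.

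For these $k$, put $g_k=u_t(k-1)-u_t(k)$. Since $x_{t+1}-u_t=\Delta x_{t+1}-\theta\Delta x_t$, equation (3.4) gives $(q_1+q_2)g_k+q_2g_{k-1}=O(s)$. Hence $|g_k|\le O(s)+|g_{k-1}|/2$. Iterating $\lfloor\sqrt\ell\rfloor$ times yields $y_t(\ell)-u_t(\ell)=\beta g_\ell=O(s)$. □

**Theorem 3.4.** *Let $d\ge2$. There is $c>0$ such that, for every $N$, some problem satisfying Conditions 1 and 2 with $m=1$, $R=8$ and $C=[-1,1]^V$ has the following property. The iterates of (1.3), (3.3) stay in $[-\frac12,\frac12]^V$, and*
$$\operatorname{res}(y_t)\ge c,\qquad\operatorname{res}(u_t)\ge c\qquad(1\le t\le N).$$

*Proof.* It suffices to treat $d=2$. We first produce a large residual at one prescribed large time $n$.

**Step 1. The network.** Let $\ell_0$ be a large integer, independent of $n$. Put
$$\ell_{j+1}=2\ell_j+\lceil\ell_j^{3/4}\rceil,\qquad s_j=2^{-j}/\ell_0.$$
Then $1\le s_j\ell_j\le2$. Let $J$ be the first index with $\ell_J>n/\ell_0$.

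Take a binary tree of *cells*, with $2^j$ cells at level $j=0,\dots,J$. A cell of level $J$ has two *source wires* of length $3n$. On these,
$$(\mathcal Nx)(k)=x(k-1)+b,\qquad x(0):=0,\qquad b=s_J\frac{1-\theta+a(1-\rho)}{\tau\beta}.$$
A cell of level $j<J$ has a long wire of length $2\ell_j$ and a short wire of length $\ell_j$. Let $o(x)$ be half the sum of the last pixels of the four wires of its children. The inputs are
$$\phi_{\rm long}=P_{[c_0,c_1]}(o)-c_0,\qquad\phi_{\rm short}=P_{[c_1,c_2]}(o)-c_1,$$
with thresholds $c_0<c_1<c_2$ to be chosen for each cell. The map from the four pixels to $o$ is nonexpansive, and so is $o\mapsto(\phi_{\rm long},\phi_{\rm short})$. Each other pixel is read at most once. Hence $\mathcal N$ is nonexpansive.

Place the levels $J,\dots,0$ from left to right in $\mathbb Z^2$, using $3n$ columns for level $J$ and $\ell_j$ columns for level $j<J$. Number the cells of level $j$ by $0\le r<2^j$, with children $2r$ and $2r+1$. In the $k$th column of its level, cell $r$ uses the rows $3e,3e+1,3e+2$. Here $e=\lfloor r(2-k/\ell_j)\rfloor$ for $j<J$, and $e=r$ for $j=J$. A long wire takes two pixels per column, and each other wire takes one. Different cells are disjoint, and interacting pixels are at distance at most $8$.

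**Step 2. The induction claim.** Put $t_0=n$ and $t_{j+1}=t_j-\frac32\kappa\ell_j$. Let $I_j$ be the interval with centre $t_j$ and half-length $\frac12\kappa\ell_j-5\ell_j^{2/3}$. For large $\ell_0$ and $j<J$,
$$[t_{j+1}-\kappa\ell_j-1,\,t_{j+1}+\kappa\ell_j+1]\subset I_{j+1}\subset[n/2,n].$$
We prove the following by downward induction on $j$, with $\delta_j\le(1-\theta)/8$ and with $K_1$ independent of $j$ and $\ell_0$.

*For $t\in I_j$, the increments $\Delta x_t,\Delta u_t$ at the last two pixels of each wire of level $j$ are $\delta_j$-close to $s_j$. At the last pixel, $|y_t-u_t|\le K_1s_j$.*

**Step 3. The sources.** Influence travels at most two pixels per iteration. Up to time $n$, the last pixels of a source wire therefore follow the spatially constant solution:
$$\lambda Ay_t=-\beta b,\qquad y_t-u_t=\beta b,\qquad x_{t+1}=\alpha_t\rho x_t+(1-\alpha_t)(u_t+\tau\beta b).$$
By the choice of $b$, the difference $\xi_t=x_t-s_Jt$ satisfies the homogeneous recursion with an error $O(s_J/t)$. In the variables $(x,p)$, this recursion is eventually substochastic, so $\xi_t=O(s_J\log t)$. Consequently,
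$$|\Delta\xi_{t+1}|\le\theta|\Delta\xi_t|+O(s_Jt^{-1}\log t).$$
The claim follows for $j=J$, with $\delta_J\to0$ as $n\to\infty$.

**Step 4. The induction step.** Assume the claim at level $j+1$. On $I_{j+1}$, the increments of $o(u_t)$ are $\delta_{j+1}$-close to $2s_{j+1}=s_j$, and $|o(y_t)-o(u_t)|\le K_1s_j$. These sequences do not depend on the levels $0,\dots,j$.

Let $c_0,c_1,c_2$ be the values of $o(u_t)$ at the integer parts of $t_{j+1}-\kappa\ell_j$, $t_{j+1}$ and $t_{j+1}+\kappa\ell_j$. Both gaps between thresholds are at most $4\kappa+2$. So the boundary values of both wires are bounded at all times by $h=(8\kappa+4)/\beta$.

Consider $t\in[t_{j+1}-\kappa\ell_j+\ell_j^{2/3},\,t_{j+1}-\ell_j^{2/3}]$. For large $\ell_0$, the values of $o$ at $u_t,y_t,u_{t-1},y_{t-1}$ all lie in $[c_0,c_1]$. Up to additive constants, the boundary values of the long wire are then half the sums of $u_t$ over the last pixels and over the next-to-last pixels of the four child wires. Their increments are therefore $\delta_{j+1}$-close to $s_j$.

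This interval has centre $t_j-2\kappa\ell_j$, and its half-length exceeds that of $I_j$ by $4\ell_j^{2/3}\ge2(2\ell_j)^{2/3}$. The same argument applies to the short wire on the corresponding interval centred at $t_j-\kappa\ell_j$. Lemma 3.3 gives the claim at level $j$, with
$$\delta_j=\delta_{j+1}+2K_h(1/\ell_j+\ell_j/n).$$
These additions sum to $O(1/\ell_0)$. Fixing $\ell_0$ large, and then taking $n$ large, closes the induction.

**Step 5. Conclusion.** Since $n,n+1\in I_0$, at the last pixel of a root wire we have
$$-\tau\lambda Ay_n=\Delta x_{n+1}-\theta\Delta x_n+O(1/n)\ge(1-\theta)s_0/2$$
for all $n\ge n_0$, where $n_0$ is a constant.

Subtracting $kb$ at pixel $k$ turns a source wire into a wire with zero input. Since $nb\lesssim\ell_0$, Lemma 3.3(i) bounds all iterates by a constant $K_2$ independent of $n$ and $t$. Replace $A$ by $x\mapsto A(2K_2x)/(2K_2)$. This preserves Condition 2 and divides the iterates by $2K_2$. The projection is now inactive, and $\operatorname{res}(y_n)\ge c$.

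Finally, place the networks for $n=n_0,\dots,\max\{N,n_0\}$ side by side. For $t<n_0$, a source wire of the first network has a fixed nonzero residual by Step 3. The bound for $u_t$ follows from (2.1). □

**Corollary 3.5.** *For $d\ge2$, the residual lower bounds of Theorem 3.4 also hold for the following methods, started at $0$:*

(i) *the EGM, SEGM, TEGM and PCM with a fixed stepsize;*

(ii) *the method (1.3)–(1.4), for any $\lambda_1,\gamma>0$, $\mu\in(0,1)$, constant $\theta\in[0,1)$, $\rho\in[0,1)$ and $\alpha_t=a/(t+1)$ with $a\in[0,1]$.*

*Proof.* When the constraints are inactive, the EGM, SEGM and TEGM coincide with (1.3), (3.3) for $\theta=a=0$ and $\tau=1$.

For (ii), take the example for $\lambda=\lambda_1$ and $\tau=\gamma(1-\mu)$. Add $M$ pixels on which $A$ equals a constant $\delta>0$, so small that their iterates stay in $[-\frac12,\frac12]$ up to time $N+1$. As long as the constraints are inactive and $\lambda_t=\lambda$, each of
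$$\|u_t-y_t\|^2,\qquad\|d_t\|^2,\qquad\langle u_t-y_t,d_t\rangle$$
equals $M\lambda^2\delta^2+O_N(1)$, while $\|Au_t-Ay_t\|=O_N(1)$. Let $M\to\infty$. By induction on $t\le N$, the stepsize stays equal to $\lambda$, $\tau_t\to\tau$, and the iterates converge pixelwise to those of Theorem 3.4.

The PCM uses $\tau_t=\gamma\langle u_t-y_t,d_t\rangle/\|d_t\|^2$, so the same argument applies with $\tau=\gamma$. □

### 3.3 The projected gradient method

Assume Conditions 1 and 3, and rescale so that $L=D=1$. Let $x_t$ be the PGM iterates from $x_0\in C$, and put $v_t=x_{t+1}-x_t$. We use weighted energies in the manner of Aronson [1] and Davies [7]. For a positive weight $\omega$, define
$$\kappa_j=\max_{i\in Q_j}\Big|\frac{\omega(i)}{\omega(j)}-1\Big|,\qquad\Phi_\omega(v)=\sum_j\omega(j)\kappa_j^2\,\|v|_{Q_j}\|^2.$$

**Lemma 3.6.** *If all $\kappa_j\le1/4$, then for $t\ge0$ and $T\ge1$,*
$$\|v_{t+1}\|_\omega^2\le\|v_t\|_\omega^2+\Phi_\omega(v_t),\tag{3.5}$$
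$$\sum_{r=1}^T\|v_{t+r}\|_\omega^2\le6X+3T\sum_{r=1}^T\Phi_\omega(v_{t+r}),\tag{3.6}$$
*where $X=\max_{0\le r\le T}\langle v_t,x_{t+r+1}-x_t\rangle_\omega$.*

*Proof.* Put $g_j=\nabla f_j(x_{t+1})-\nabla f_j(x_t)$ and $G=\sum_jg_j$. At each pixel, $|v_{t+1}|\le|v_t-G|$. Cocoercivity gives $\langle g_j,v_t\rangle\ge\nu\|g_j\|^2$, and Cauchy–Schwarz gives $\|G\|_\omega^2\le\frac54\nu\sum_j\omega(j)\|g_j\|^2$. Hence
$$\|v_{t+1}\|_\omega^2-\|v_t\|_\omega^2\le\sum_j\omega(j)\Big(-\tfrac34\nu\|g_j\|^2+2\kappa_j\|g_j\|\,\|v_t|_{Q_j}\|\Big)\le\Phi_\omega(v_t).$$

For (3.6), we may take $t=0$. At each pixel, the projection inequalities give
$$|v_r|^2+\langle Ax_r,v_r\rangle\le0,\qquad-\langle Ax_0,x_{s+1}-x_1\rangle\le\langle v_0,x_{s+1}-x_1\rangle.$$
Therefore
$$\sum_{r=1}^s\big(\|v_r\|_\omega^2+\langle Ax_r-Ax_0,v_r\rangle_\omega\big)\le\langle v_0,x_{s+1}-x_1\rangle_\omega.$$

Let $F_j(x)=f_j(x)-f_j(x_0)-\langle\nabla f_j(x_0),x-x_0\rangle$ and $W_r=\sum_j\omega(j)F_j(x_r)$. Smoothness and convexity give $F_j\ge\frac\nu2\|\nabla F_j\|^2$. The descent lemma for each $F_j$ then yields $W_1\le\|v_0\|_\omega^2$ and
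$$\langle Ax_r-Ax_0,v_r\rangle_\omega\ge W_{r+1}-W_r-\tfrac58\|v_r\|_\omega^2-\sqrt{W_r\Phi_\omega(v_r)}.$$
With $W^*=\max_{1\le r\le T+1}W_r$, it follows for $0\le s\le T$ that
$$W_{s+1}+\frac38\sum_{r=1}^s\|v_r\|_\omega^2\le X+\frac{W^*}2+\frac T2\sum_{r=1}^T\Phi_\omega(v_r).$$
Maximizing over $s$ bounds $W^*/2$ by the other two terms on the right. The case $s=T$ now gives (3.6). □

**Theorem 3.7.** *Suppose that Conditions 1 and 3 hold. For $n\ge2$, the PGM started at $x_0\in C$ satisfies*
$$\operatorname{res}(x_n)\le KLD\cdot\begin{cases}n^{d/4-1},&d\le3,\\(\log n)^{-1/4},&d=4,\end{cases}$$
*where $K$ depends only on $R$.*

*Proof.* By (2.1) and translation, it suffices to bound $|v_{n-1}(0)|$ for large $n$. For $s\ge1$ and a small constant $\gamma>0$, put
$$\omega_s(i)=(1+\gamma|i|^2/s)^{-3},\qquad\pi_s(i)=\omega_s(i)\frac{\gamma|i|^2}{s+\gamma|i|^2}.$$
Differentiating $\log\omega_s$ in $|i|$ gives $\kappa_j\lesssim\gamma(|i|+1)/(s+\gamma|i|^2)$ for $i\in Q_j$. Together with differentiation in $s$, this yields
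$$\Phi_{\omega_s}(v)\le K\gamma\big(s^{-1}\|v\|_{\pi_s}^2+s^{-2}\|v\|_{\omega_s}^2\big),\qquad\omega_{s+1}-\omega_s\ge\frac{3\pi_s}{4s},\tag{3.7}$$
with $K$ independent of $\gamma$. Fix $\gamma$ so that $K\gamma\le1/12$ and all $\kappa_j\le1/4$.

**Step 1. A fixed weight.** Let $a_t=\|v_t\|_{\omega_n}$. Then $\Phi_{\omega_n}(v_t)\le a_t^2/(6n)$, so (3.5) gives $a_{t'}^2\le2a_t^2$ for $t\le t'\le n$. For $T\le n$, the last term in (3.6) is at most half the left side. Since $\sum_i\omega_n(i)\lesssim n^{d/2}$, we obtain
$$a_0\lesssim n^{d/4},\qquad Ta_{t+T}^2\lesssim n^{d/4}a_t\quad(t+T\le n).$$
Let $k\le n$ maximize $(k+1)a_k$. If $k\ge1$, take $t=\lfloor k/2\rfloor$ and $T=\lceil k/2\rceil$. Maximality gives $a_t\le2a_k$, so $(k+1)a_k\lesssim n^{d/4}$. Thus
$$a_t\lesssim n^{d/4}/(t+1)\qquad(0\le t\le n).\tag{3.8}$$
As $\omega_n(0)=1$, this proves the theorem for $d\le3$.

**Step 2. Dimension four.** Put $E_s=\|v_{n-s}\|_{\omega_s}^2$ and $Y_s=\|v_{n-s}\|_{\pi_{s-1}}^2$. By (3.5) and (3.7),
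$$E_s\le(1+s^{-2})E_{s+1}-Y_{s+1}/(2s).$$
By (3.8), $E_{\lfloor n/2\rfloor}\lesssim1$. Hence
$$E_1\lesssim E_s\lesssim1\quad(s\le n/2),\qquad\sum_{2\le s\le n/2}Y_s/s\lesssim1.$$

Let $\delta=1/\log n$. There is a power of four $S\in[\sqrt n,n/8]$ with $\sum_{S<s\le4S}Y_s\lesssim S\delta$. There is then $s_0\in(3S,4S]$ with $Y_{s_0}\lesssim\delta$. On this range of $s$, the weights $\omega_s$ and $\pi_{s-1}$ are comparable to $\omega_S$ and $\pi_S$.

Apply (3.6) with $\omega=\omega_S$, $t=n-s_0$ and $T=S$. By (3.7), this gives $SE_1\lesssim X+S\delta$.

To bound $X$, split the pixels into two groups. There are $O(\delta S^2)$ pixels with $|i|^2\le\sqrt\delta S$, and each has displacement at most $1$. By Cauchy–Schwarz they contribute $O(\sqrt\delta S)$. At the other pixels $\omega_S\lesssim\delta^{-1/2}\pi_S$, so they contribute at most
$$K\delta^{-1/2}\|v_t\|_{\pi_S}\sum_{r=0}^S\|v_{t+r}\|_{\pi_S}\lesssim\sqrt\delta S.$$
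Therefore $|v_{n-1}(0)|^2\le E_1\lesssim\sqrt\delta$. □

**Theorem 3.8.** *Let $d\ge1$, let $q\ge8$ be an integer, and let $R\ge2q$. For every large $n$, there is a problem satisfying Condition 3 with $L=m=1$ and $C=[-1,1]^V$ on which the PGM started at $0$ has*
$$\operatorname{res}(x_n)\ge c\min\{1,\,n^{d/4-1-\eta}\},\qquad\eta=\frac{\log8}{4\log q},$$
*where $c>0$ depends only on $d,q,R$.*

Taking $q=8$ shows that no size-independent rate exists for $d\ge5$. Letting $q$ grow shows that, for $d\le3$, no better exponent than that of Theorem 3.7 holds for all ranges.

*Proof.* Put
$$M=q^{d-1},\qquad\Gamma=\sqrt{q^d/8},\qquad g=4\Gamma,\qquad s_j=\Gamma^{-j},\qquad F_j=q^js_j.$$
Then $gs_{j+1}=4s_j$ and $gF_j/M=F_{j+1}/2$.

Level $j=0,\dots,J$ consists of $M^j$ strings of $q^j$ pixels. The strings are indexed by $e\in\{0,\dots,q^j-1\}^{d-1}$. For $j<J$, the children of $e$ are the $M$ strings in $qe+\{0,\dots,q-1\}^{d-1}$.

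Place the levels $J,\dots,0$ consecutively along the first coordinate, with level $j$ occupying $q^j$ hyperplanes. The $k$th pixel of string $e$ lies in the $k$th of these, at transverse position $\lfloor e(q-(q-1)k/q^j)\rfloor$. This placement is injective.

The objective is $\beta$ times the sum of the following terms:

- $\frac12(x(k)-x(k+1))^2$ for consecutive pixels of a string;
- $-F_Jx(1)$ for each string of level $J$;
- $h_j(g\bar x-x(1)-\sigma_j)$ for each string of level $j<J$, where $h_j'=P_{[0,F_j]}$ and $\bar x$ is the mean of the last pixels of its children.

Each term is convex and involves a set of diameter at most $2q$. Condition 3 holds if $\beta=1/(\nu(3+g^2))$. We again omit the projection until the end. By symmetry, all strings of a level evolve identically.

Let $\varphi_j\in[0,F_j]$ be the current value of $h_j'$, with $\varphi_J=F_J$ and $\varphi_{-1}=0$. On a string of level $j$, put $\delta_k=x(k)-x(k+1)$, with end values $\delta_0=\varphi_j$ and $\delta_{q^j}=g\varphi_{j-1}/M\le F_j/2$. One iteration adds $\beta(\delta_{k-1}-\delta_k)$ to $x(k)$. Each interior $\delta_k$ is therefore replaced by a convex combination of itself and its neighbours, and stays in $[0,F_j]$.

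It follows that every pixel is within $q^{2j}s_j$ of the mean $m_j$ of its string. The mean changes by $\beta(\delta_0-\delta_{q^j})/q^j$ per step. This is at most $\beta s_j$ in absolute value, and at least $\beta s_j/2$ when $\varphi_j=F_j$.

Put $T_j=\lceil10q^2/\beta\rceil q^{2j}$ and $t_j=n-2T_j$, and let $J$ be the largest index with $t_J\ge0$. For $j=J-1,\dots,0$, let $\sigma_j\ge0$ be the maximum of $g\bar x$ over $0\le t\le t_j$ in the system with levels $0,\dots,j$ removed. Up to time $t_j$, those levels stay at zero in the full system and $\varphi_j=0$. In particular, $m_{j+1}$ is nondecreasing until then, so
$$\sigma_j\le g\big(m_{j+1}(t_j)+q^{2j+2}s_{j+1}\big).$$

We claim that $\varphi_j=F_j$ for $t\ge n-T_j$. This holds for $j=J$. Suppose that it holds for $j+1$. For $t\ge t_j\ge n-T_{j+1}$,
$$\begin{aligned}g\bar x-x(1)-\sigma_j&\ge gs_{j+1}\Big(\tfrac\beta2(t-t_j)-2q^{2j+2}\Big)-s_j\big(\beta(t-t_j)+q^{2j}\big)\\&=s_j\big(\beta(t-t_j)-(8q^2+1)q^{2j}\big).\end{aligned}$$
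This is at least $F_j$ once $t-t_j\ge T_j$, which proves the claim. Hence $Ax_n=-\beta$ at the single pixel of level $0$.

Up to time $n$, the values at level $j$ are $O((q^2/\Gamma)^j)$. Since $q^{2J}$ is comparable to $n$, they are all $O(\max\{1,n^{1-d/4+\eta}\})$. Rescaling as in Step 5 of Theorem 3.4 makes the constraints inactive and gives the result. □

### 3.4 The optimal complexity

A constant regularization removes the restriction on the dimension. The upper bound below combines this standard device [16] with the finite propagation argument used, for example, in [17]. The main point is the matching lower bound.

Let $\Lambda=LD/\varepsilon\ge2$. Choose $u_0\in C$, and put
$$\alpha=\frac\varepsilon{2D},\qquad\lambda=\frac1{4L},\qquad A_\alpha x=Ax+\alpha(x-u_0).$$

**Algorithm I** (regularized TEGM). For $t\ge0$, compute
$$y_t=P_C(u_t-\lambda A_\alpha u_t),\qquad u_{t+1}=y_t-\lambda(A_\alpha y_t-A_\alpha u_t).$$

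**Algorithm II** (regularized inertial method). Compute $y_t$ in the same way, with $u_1=y_0$ and
$$u_{t+1}=y_t+\frac{1-\sqrt{\lambda\alpha}}{1+\sqrt{\lambda\alpha}}(y_t-y_{t-1})\qquad(t\ge1).$$

**Theorem 3.9.** *Assume Condition 1. Let $p=1$ for the class given by Condition 2, and $p=2$ for the class given by Condition 3. There are $K,c>0$, depending only on $d$ and $R$, with the following properties.*

(i) *Algorithm I for $p=1$, and Algorithm II for $p=2$, give $\operatorname{res}(y_n)\le\varepsilon$ for $n=\lceil K\Lambda^{1/p}\log\Lambda\rceil$.*

(ii) *For large $\Lambda$, there are $V$, $C$ and $m=O(\Lambda^{1/p}\log\Lambda)$ such that every deterministic method that guarantees an output $x\in C$ with $\operatorname{res}(x)\le\varepsilon$ needs at least $c\Lambda^{1/p}\log\Lambda$ evaluations of $A$ in the worst case. The method may know $C$ and $L$, and may query any point of $H$.*

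*Proof of (i).* Fix a pixel $i$. Freeze at $u_0$ all pixels at distance more than $(2n+2)R$ from $i$, and run the algorithm on the remaining variables. Each evaluation spreads a discrepancy by at most $R$, so $u_n(i)$ and $y_n(i)$ are unchanged.

The restricted mapping is $\alpha$-strongly monotone and $2L$-Lipschitz. Its feasible set has Euclidean diameter $D_*\lesssim n^{d/2}D$. Let $z$ solve the restricted problem.

For Algorithm I, Tseng's estimate [21] gives
$$\|u_{t+1}-z\|^2\le\|u_t-z\|^2-\tfrac34\|u_t-y_t\|^2-2\lambda\alpha\|y_t-z\|^2\le(1-\lambda\alpha)\|u_t-z\|^2.$$
For Algorithm II, let $F$ be the restricted regularized objective. The first step gives $F(y_0)-F(z)\le D_*^2/(2\lambda)$. The estimate for the accelerated method on strongly convex problems [2, Theorem 10.42] is
$$\tfrac\alpha2\|y_t-z\|^2\le F(y_t)-F(z)\le(1-\sqrt{\lambda\alpha})^t\big(F(y_0)-F(z)+\tfrac\alpha2\|y_0-z\|^2\big).$$

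Since $\lambda\alpha=1/(8\Lambda)$ and $i$ was arbitrary, in both cases the original iterates satisfy
$$\|u_n-y_n\|_\infty\lesssim D\sqrt\Lambda\,n^{d/2}\exp(-cn/\Lambda^{1/p}).$$
For large $K$, (2.1) shows that the residual of $y_n$ for $A_\alpha$ is at most $\varepsilon/2$. Passing to $A$ adds at most $\alpha D=\varepsilon/2$.

*Proof of (ii).* By scaling, we may fix $L=6\nu$ and $D=12$, and let $\varepsilon$ be small. Put
$$\ell=\lfloor(9\varepsilon)^{-1/p}\rfloor,\qquad J=\lfloor\log_{16}\ell\rfloor,\qquad s=\ell^{-1/2}.$$
We show that $J\ell$ evaluations are needed. In the usual Hilbert space example, a signal survives the permitted error along a chain of length about $\ell$. Here four such chains merge and restore the signal, and this is repeated $J$ times.

**Step 1. The mapping.** Take a rooted tree with depths $0,\dots,J\ell-1$. A non-leaf node at depth $k$ has four children if $\ell$ divides $k+1$, and one child otherwise. For a real vector $\xi$ on the nodes, let $(S\xi)_v$ be the value at the only child, half the sum over the four children, or $0$ at a leaf. Then $\|S\|\le1$.

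Let $b$ equal $s$ at the leaves and $0$ elsewhere. Let $\pi(r)=r-P_{[-s,s]}r$, acting coordinatewise. Define
$$G_1\xi=(I-S)\xi-b+2\pi(\xi),\qquad G_2\xi=(2I-S-S^{\mathsf T})\xi-b+2\pi(\xi).$$
Both mappings are monotone and $6$-Lipschitz. Moreover, $G_2$ is the gradient of a sum of convex functions of single nodes and the convex terms
$$\tfrac12\xi_v^2+\tfrac12\sum_{w\text{ child of }v}\xi_w^2-\xi_v(S\xi)_v.$$

The tree consists of $N=(4^J-1)/3\le\sqrt\ell/3$ chains of $\ell$ nodes. Let $V=\{0,\dots,N\}$, placed on a coordinate axis. For $1\le r\le N$ and $0\le k<\ell$, assign node $k$ of chain $r$ to pixel $\min\{k,r,\ell-1-k\}$. Each pixel receives at most $2\ell$ nodes. A node and its children occupy at most two adjacent pixels.

Let $m=(J+2)\ell$, and represent the nodes in each pixel by orthonormal vectors in $\mathbb R^m$. This defines an isometry $U$ from node vectors into $H$. Put
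$$Ax=UG_p(U^{\mathsf T}x)+(I-UU^{\mathsf T})x,$$
and let $C_i$ be the ball of radius $6$ about $0$. Condition 2 holds. For $p=2$, group the convex terms by the least pixel they involve. Each group has a $6$-Lipschitz gradient, since the total does and all groups are convex. Thus Condition 3 holds.

**Step 2. Approximate solutions are interior.** Suppose that $\operatorname{res}(x)\le\varepsilon$, and put $\xi=U^{\mathsf T}x$. Normal vectors to $C_i$ are nonnegative multiples of $x(i)$. So the component of $x(i)$ orthogonal to the node vectors has norm at most $\varepsilon$.

At a node maximizing $|\xi_v|$, we have $\operatorname{sign}(\xi_v)(G_p\xi)_v\ge|\xi_v|-3s$. Hence $|\xi_v|\le3s+\varepsilon\le4s$, and $|x(i)|^2\le33<36$ for every $i$.

The normal cones therefore vanish, and $e=G_p\xi$ has Euclidean norm at most $\varepsilon$ in each pixel. The sum of $|e_v|$ over any chain is at most $\varepsilon(\sqrt\ell+2N)\le2\varepsilon\sqrt\ell$.

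**Step 3. The root coordinate is nonzero.** Suppose that it is zero. Starting from the root $v_0$, let $v_{k+1}$ be a child of $v_k$ with the least value of $\xi$. Put
$$z_k=2^{\lfloor k/\ell\rfloor}\xi_{v_k}\quad(0\le k<J\ell),\qquad z_{-1}=0,\qquad z_{J\ell}=2^{J-1}s.$$
If $\xi_{v_k}\le s$, then $\pi(\xi_{v_k})\le0$. The definition of $G_p$ then gives
$$2^{\lfloor k/\ell\rfloor}|e_{v_k}|\ge\begin{cases}z_{k+1}-z_k,&p=1,\\z_{k+1}-2z_k+z_{k-1},&p=2.\end{cases}$$
If this holds at all depths up to $k$, summation yields
$$z_{k+1}\le\sum_{r=0}^k(k+1-r)^{p-1}2^{\lfloor r/\ell\rfloor}|e_{v_r}|\le2^{\lfloor k/\ell\rfloor}\,2\varepsilon\ell^ps\sum_{h\ge0}(h+1)2^{-h}<2^{\lfloor k/\ell\rfloor}s,$$
because $8\varepsilon\ell^p<1$. Thus the value at the next node is less than $s$, and the induction continues. At $k=J\ell-1$ it contradicts the definition of $z_{J\ell}$.

**Step 4. Hiding the root.** We use a resisting oracle [5, 15]. On receiving query $t$, choose the vectors of depth $J\ell-t$. In each pixel, take them orthogonal to the first $t$ queries and to all vectors chosen earlier. The dimension $m$ permits this.

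The node coordinates of query $t$ then vanish at depths at most $J\ell-t$. The answer $x+U(G_p\xi-\xi)$ involves only vectors already chosen, so it is consistent with all later choices. If the method stops after fewer than $J\ell$ queries, choose the remaining vectors orthogonal to the queries and to the output. The root coordinate of the output is zero. By Step 3, its residual exceeds $\varepsilon$. □

**Remark 3.10.** Part (i) does not require knowledge of $L$. Run the algorithm with the guesses $2^k\varepsilon/D$, $k=1,2,\dots$, and stop when the computable vector
$$Ay_n-A_\alpha u_n+\lambda^{-1}(u_n-y_n)\in Ay_n+N_C(y_n)$$
has maximum norm at most $\varepsilon$. The proof shows that this happens once the guess is at least $L$. The costs grow geometrically, so their sum has the same order as the last one.

## 4 Applications to the image restoration problem

Consider the $\ell_1$-regularized deblurring model of [11], with the grey-level constraint made explicit:
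$$\min_{x\in[0,255]^V}\ \tfrac12\|Bx-b\|^2+\varrho\|x\|_1.\tag{4.1}$$
Suppose that the $j$th row $B_j$ of the blurring matrix is supported in a window of diameter at most $R$ containing $j$. A $7\times7$ kernel has $R=6$. The penalty is linear on the box, so (4.1) satisfies Conditions 1 and 3 with
$$f_j(x)=\tfrac12(B_jx-b_j)^2+\varrho x(j),\qquad D=255,\qquad L=\nu\max_j\|B_j\|^2.$$
Here $\operatorname{res}(x)\le\varepsilon$ means that $x$ solves (4.1) exactly after the penalty weight at each pixel is changed by at most $\varepsilon$. Theorems 3.7 and 3.9(i) give the following.

**Corollary 4.1.** *For (4.1), the PGM has pixelwise residual $O(LDn^{-1/2})$ for images ($d=2$), and $O(LDn^{-1/4})$ for volumes or videos ($d=3$). In every dimension, Algorithm II reaches pixelwise residual $\varepsilon\le LD/2$ in*
$$O\big(\sqrt{LD/\varepsilon}\,\log(LD/\varepsilon)\big)$$
*iterations. The constants depend only on $d$ and $R$. In particular, they do not depend on the image size, on $b$ or $\varrho$, or on the smallest singular value of $B$.*

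**Remark 4.2.** These results concern the residual, not the distance to a solution or to the original image. The lower bounds are for the classes in Conditions 2 and 3, and their examples are not of the form (4.1). So they do not show that the methods of [11] fail on (4.1). We also do not claim that the logarithmic rates in Theorems 3.2 and 3.7 are sharp.

## References

[1] Aronson, D.G. Bounds for the fundamental solution of a parabolic equation. *Bull. Amer. Math. Soc.* **73** (1967), 890–896.

[2] Beck, A. *First-Order Methods in Optimization.* SIAM, Philadelphia, 2017.

[3] Cai, Y.; Oikonomou, A.; Zheng, W. Finite-time last-iterate convergence for learning in multi-player games. *NeurIPS*, 2022.

[4] Cai, Y.; Oikonomou, A.; Zheng, W. Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion. *ICML*, 2024.

[5] Carmon, Y.; Duchi, J.C.; Hinder, O.; Sidford, A. Lower bounds for finding stationary points I. *Math. Program.* **184** (2020), 71–120.

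[6] Censor, Y.; Gibali, A.; Reich, S. The subgradient extragradient method for solving variational inequalities in Hilbert space. *J. Optim. Theory Appl.* **148** (2011), 318–335.

[7] Davies, E.B. Heat kernel bounds, conservation of probability and the Feller property. *J. Anal. Math.* **58** (1992), 99–119.

[8] Diakonikolas, J. Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. arXiv:2002.08872.

[9] Gallay, T.; Slijepčević, S. Distribution of energy and convergence to equilibria in extended dissipative systems. arXiv:1212.1573.

[10] He, B.S. A class of projection and contraction methods for monotone variational inequalities. *Appl. Math. Optim.* **35** (1997), 69–76.

[11] Jolaoso, L.O.; Sunthrayuth, P.; Cholamjiak, P.; Cho, Y.J. Inertial projection and contraction methods for solving variational inequalities with applications to image restoration problems. Manuscript dated February 4, 2023.

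[12] Korpelevich, G.M. The extragradient method for finding saddle points and other problems. *Ekon. Mat. Metody* **12** (1976), 747–756.

[13] Lee, J.; Park, C.; Ryu, E.K. A geometric structure of acceleration and its role in making gradients small fast. *NeurIPS*, 2021.

[14] Nečas, J.; Šverák, V. On regularity of solutions of nonlinear parabolic systems. *Ann. Scuola Norm. Sup. Pisa Cl. Sci.* **18** (1991), 1–11.

[15] Nemirovski, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization.* Wiley, New York, 1983.

[16] Nesterov, Yu. How to make the gradients small. *Optima* **88** (2012), 10–11.

[17] Neuman, E.; Tuschmann, S. Stochastic games on large sparse graphs. arXiv:2602.15557.

[18] Rebeschini, P.; Tatikonda, S. Locality in network optimization. arXiv:1509.06246.

[19] Shin, S.; Anitescu, M.; Zavala, V.M. Exponential decay of sensitivity in graph-structured nonlinear programs. arXiv:2101.03067.

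[20] Tran-Dinh, Q. Sublinear convergence rates of extragradient-type methods: a survey on classical and recent developments. arXiv:2303.17192.

[21] Tseng, P. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.* **38** (2000), 431–446.

[22] Yoon, T.; Ryu, E.K. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. *ICML*, 2021.
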